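# A Counting Proof of the Loss Bound for Simultaneous Optimistic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Munos's finite-budget loss bound for SOO, an algorithm that maximizes a deterministic function of unknown smoothness. We prove the bound by a single count. Each sweep of the tree that reaches the optimal leaf expands a near-optimal node, and only a few such nodes are shallow. The proof uses no induction on the depth and no hitting times, and it keeps the original constants. It covers a fixed maximal depth and both growing depth functions for which Munos derives rates. For arbitrary depth functions we show that the published statement is false, and the same count proves a corrected one.

## 1 Introduction

We consider the maximization of a function $f:\mathcal X\to\mathbb R$ from noiseless evaluations. An algorithm with budget $n$ returns a state $x(n)$ and incurs the loss

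$$r_n=f^*-f(x(n)),\qquad f^*=\sup_{x\in\mathcal X}f(x).\tag{1}$$

Munos [Mun11] introduced two algorithms for this problem. DOO needs to know the smoothness of $f$. SOO, which generalizes DIRECT [JPS93], does not. The main result of that paper, its Theorem 2, states that SOO satisfies the same bound as DOO, with the budget divided by a depth limit $h_{\max}(n)$ and the accuracy truncated at that depth.

The original proof follows the branch that contains a maximizer and bounds, one depth at a time, how long this branch must wait to be extended. Later analyses of SOO and its variants keep this plan [VCM13, WSJF14, KMZ16]. The closest to ours is that of Kawaguchi, Maruyama and Zheng [KMZ16], with which we share one observation (see Section 3.3).

Our contribution has two parts. (1) We replace the depth-by-depth analysis with one count of the near-optimal nodes in the final tree. For a fixed depth limit, this gives the bound in two short paragraphs. (2) One more paragraph handles every non-decreasing depth function, at the price of an explicit delay term. The delay is zero in both cases to which [Mun11] applies the theorem, and two examples show that it cannot be omitted in general. No result from the literature is used without proof.

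## 2 Assumptions about the partition and the function

The setting is that of [Mun11]. The nodes $(h,i)$ of an infinite $K$-ary tree, where $h$ is the depth, index cells $X_{h,i}\subseteq\mathcal X$. The cell of the root is $\mathcal X$, and every cell is partitioned by the cells of its children. Each cell has a representative $x_{h,i}\in X_{h,i}$, and $f(x_{h,i})$ is called the *value* of the node.

**Assumption 1** (Semi-metric). *The function $\ell:\mathcal X\times\mathcal X\to\mathbb R^+$ is symmetric and vanishes exactly on the diagonal.*

**Assumption 2** (Local smoothness). *Some maximizer $x^*$ of $f$ satisfies $f^*-f(x)\le\ell(x,x^*)$ for all $x$.*

**Assumption 3** (Bounded diameters). *For a decreasing sequence $\delta(h)>0$, we have $\ell(x_{h,i},x)\le\delta(h)$ whenever $x\in X_{h,i}$.*

**Assumption 4** (Well-shaped cells). *For some $\nu>0$, the $\ell$-ball with center $x_{h,i}$ and radius $\nu\delta(h)$ always lies in $X_{h,i}$.*

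Let $d$ be the *near-optimality dimension* and $C$ its constant. Thus, for every $\varepsilon>0$, a family of disjoint $\ell$-balls of radius $\nu\varepsilon$ with centers in $\{f\ge f^*-\varepsilon\}$ has at most $C\varepsilon^{-d}$ members.

Call a node of depth $h$ **good** if its value is at least $f^*-\delta(h)$. The assumptions enter only through the following two facts, both from [Mun11].

**(A)** *A node whose cell contains $x^*$ is good.* Indeed, $f^*-f(x_{h,i})\le\ell(x_{h,i},x^*)\le\delta(h)$.

**(B)** *At most $C\delta(h)^{-d}$ nodes of depth $h$ are good.* Indeed, their cells are disjoint and contain balls of radius $\nu\delta(h)$ with centers in $\{f\ge f^*-\delta(h)\}$.

## 3 When the maximal depth is fixed

### 3.1 The SOO algorithm

SOO grows a finite tree $\mathcal T_t$ by *expanding* leaves, that is, by adding and evaluating their $K$ children. It is recalled in Figure 1.

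> **Parameters:** a budget $n\ge2$ and a depth function $t\mapsto h_{\max}(t)$.
>
> Start with $t=1$ and the tree $\mathcal T_1$ consisting of the root. Repeat the following **sweep**.
>
> 1. Set $v=-\infty$ and $L=\min(\mathrm{depth}(\mathcal T_t),\lfloor h_{\max}(t)\rfloor)$.
> 2. Visit the depths $h=0,\dots,L$ in order. If some leaf of depth $h$ has value at least $v$, expand a leaf of highest value at that depth, set $v$ to its value, and increase $t$ by one.
>
> As soon as $t=n$, stop and return the representative of a node of highest value in $\mathcal T_n$.

Figure 1: The SOO algorithm of [Mun11]. Ties are broken arbitrarily.

Throughout, $h_{\max}$ is non-negative and non-decreasing, and $H=h_{\max}(n)\ge1$. We consider runs that reach $t=n$, since otherwise nothing is returned and $r_n$ is undefined.

The first sweep expands only the root, and a later sweep expands at most one node at each of the depths $1,\dots,\lfloor H\rfloor$. So every sweep makes at most $H$ expansions.

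### 3.2 Analysis of SOO

At any time, exactly one leaf has $x^*$ in its cell. We call it the *optimal leaf*. A sweep that starts at time $t$ is *blocked* if the optimal leaf is then deeper than $h_{\max}(t)$. The following lemma holds for any depth function.

**Lemma 1.** *Suppose that the last sweeps of the run take the counter from $s$ to $n$, and that none of them is blocked. Then $\mathcal T_n$ contains at least $(n-s+1)/H$ good nodes other than those already expanded in $\mathcal T_s$.*

*Proof.* Take one of these sweeps, and let $j\le H$ be the depth of the optimal leaf when it starts. If the sweep visits depth $j$, then just after this visit $v$ is at least the value of that leaf. But $v$ is the value of a node that the sweep has expanded at some depth $h\le j$, and by (A),

$$v\ge f^*-\delta(j)\ge f^*-\delta(h).$$

So the sweep expands a good node. If it does not visit depth $j$, it is the final sweep, cut off by the budget after at most $j-1\le H-1$ expansions. Hence, if these sweeps expand $g$ good nodes in all, then $n-s\le Hg+H-1$. Together with the optimal leaf of $\mathcal T_n$, we have found $g+1\ge(n-s+1)/H$ good nodes. $\square$

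Let $h(n)$ be the least integer $h\ge0$ such that

$$C\,h_{\max}(n)\sum_{l=0}^{h}\delta(l)^{-d}\ge n.\tag{2}$$

**Theorem 1.** *If the depth limit is $h_{\max}(n)$ throughout the run, then*

$$r_n\le\delta\big(\min(h(n),\lfloor h_{\max}(n)\rfloor+1)\big).\tag{3}$$

*Proof.* A good node of depth $h$ in $\mathcal T_n$ gives $r_n\le\delta(h)$. If some sweep is blocked, its optimal leaf is a good node of depth at least $\lfloor H\rfloor+1$. Otherwise, $\mathcal T_n$ contains at least $n/H$ good nodes, by Lemma 1 with $s=1$. By (B) and the minimality of $h(n)$, fewer than $n/H$ good nodes have depth less than $h(n)$. So one of them has depth at least $h(n)$. $\square$

**Remark 1.** Inequality (3) is the bound of [Mun11, Theorem 2]. We write the integer part because $\delta$ is defined on the integers.

### 3.3 Comparison with previous works

**The original proof.** In [Mun11], an induction on $h$ bounds the time by which the optimal node of depth $h$ is expanded. A second argument then compares the deepest expanded node with the optimal leaf. Similar inductions are used for StoSOO [VCM13] and BaMSOO [WSJF14].

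The induction step in [Mun11] treats every $H$ expansions as including one at the depth of the optimal leaf. However, a sweep may expand nothing there, either because a shallower node has a higher value or because the sweep is blocked. A complete proof along those lines must deal with both cases.

**The analysis of LOGO.** The first case is treated in [KMZ16, Lemma 2], which generalizes the analysis in the monograph [Mun14] to a family of algorithms containing SOO. The authors note that the shallower node is then itself near-optimal. This is the displayed inequality in our Lemma 1, and we claim no credit for it.

They use it to bound the gap between the expansion times of successive optimal nodes. They then sum these bounds over the depths and argue that nodes appearing in several terms need only be counted once. For SOO, the result has $\lfloor H\rfloor+1$ in place of $H$ in (2).

Our proof does without the expansion times, the summation of gaps and the removal of repeated terms. It never asks which good node a sweep expands, or when the optimal branch advances. What remains is the pigeonhole argument that [Mun11, Theorem 1] uses for DOO, applied to $n/H$ good nodes instead of $n$. We have not seen the bound for SOO proved in this way.

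**SequOOL.** Bartlett, Gabillon and Valko [BGV19] obtain a short analysis, and a better rate when $d=0$, by changing the algorithm so that it treats each depth once. Their result does not bound the loss of SOO.

## 4 When the maximal depth grows

Theorem 2 of [Mun11] allows $h_{\max}(t)$ to vary, but its bound depends only on $h_{\max}(n)$. Such a statement cannot hold in general, because the limit may be raised too late to be useful (Section 4.2). We now account for this delay.

### 4.1 Analysis of SOO

For an integer $m\ge0$, define the *delay* $D(m)$ as the least $D\ge0$ such that

$$t\le D+j(H-1)\quad\text{for all integers } t,j \text{ with } 1\le t\le n \text{ and } h_{\max}(t)<j<m.\tag{4}$$

The delay depends only on $m$, $n$ and the depth function. It vanishes if each depth $j<m$ is allowed at all times after $j(H-1)$.

**Theorem 2.** *For any non-decreasing depth function, $r_n\le\delta(m)$ whenever*

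$$D(m)+C\,h_{\max}(n)\sum_{l=0}^{m-1}\delta(l)^{-d}<n.$$

*In particular, (3) holds if $D(m)=0$ for $m=\min(h(n),\lfloor H\rfloor+1)$.*

*Proof.* Suppose that $r_n>\delta(m)$, and let $G$ be the number of good nodes in $\mathcal T_n$. They all have depth less than $m$, so by (B) it suffices to show that $n\le D(m)+HG$. If no sweep is blocked, this follows from Lemma 1 with $s=1$. Otherwise, let the last blocked sweep take the counter from $t$ to $s$, and let $j$ be the depth of its optimal leaf, so that $h_{\max}(t)<j<m$. This sweep visits at most $j$ depths, hence

$$s\le t+j\le D(m)+Hj.$$

The $j$ proper ancestors of that leaf are good and already expanded in $\mathcal T_s$, so Lemma 1 gives $n-s\le H(G-j)$. Add the two inequalities. $\square$

For a fixed limit and $m\le\lfloor H\rfloor+1$, condition (4) is empty, so Theorem 2 contains Theorem 1. The delay also vanishes in both cases of [Mun11, Corollary 2].

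**Corollary 1.** *The bound (3) holds unchanged in each of the following cases:*

- *(i) $h_{\max}(t)\ge\sqrt t$ for all $t$, with any $\delta$, $d$ and $n$;*
- *(ii) $h_{\max}(t)=t^\varepsilon$ with $\varepsilon>0$, $\delta(h)=c\gamma^h$ with $0<\gamma<1$, $d>0$, and $n$ is large enough.*

*Proof.* Let $m=\min(h(n),\lfloor H\rfloor+1)$ and $h_{\max}(t)<j<m$. We check that $t\le j(H-1)$.

(i) By (A) and (B), $C\delta(l)^{-d}\ge1$ for all $l$. The minimality of $h(n)$ then gives $Hh(n)<n\le H^2$, so $m\le h(n)<H$. Hence $t<j^2\le j(m-1)<j(H-1)$.

(ii) The sum in (2) grows geometrically, so $m\le h(n)=O(\log n)$. For large $n$ we get $t<m^{1/\varepsilon}\le n^\varepsilon-1\le j(H-1)$. $\square$

**Remark 2.** In both cases $h(n)<H$, so $r_n\le\delta(h(n))$. For $\delta(h)=c\gamma^h$, the sum in (2) equals $h+1$ if $d=0$, and is at most $\delta(h)^{-d}/(1-\gamma^d)$ if $d>0$. This yields the rates of [Mun11]:

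$$r_n\le c\,\gamma^{\sqrt n/C-1}\qquad\big(d=0,\ h_{\max}(t)=\sqrt t\big),$$

$$r_n\le\Big(\frac{C}{1-\gamma^d}\Big)^{1/d}n^{-(1-\varepsilon)/d}\qquad\big(d>0,\ h_{\max}(t)=t^\varepsilon,\ n\text{ large}\big).$$

The second bound is printed there with a further factor $c^{(d+1)/d}$, which comes from writing $c$ instead of $c^{-d}$ in the geometric sum.

**Remark 3.** The loop in [Mun11] can also be read as recomputing $L$ after each expansion. The proofs apply to that reading with two adjustments. First, call a sweep blocked only if, in addition, it never visits the depth of its initial optimal leaf. Second, the first sweep may now make up to $H+1$ expansions. If it expands anything besides the root, however, it expands a best node of depth 1, which is good by (A). So it still makes at most $H$ expansions per good node.

### 4.2 Examples

We show that (3) can fail for other depth functions. Let $\mathcal X=[0,1)$, $f(x)=-x$ and $\ell(x,y)=|x-y|$. Take $K=8$ and the cells $[i8^{-h},(i+1)8^{-h})$, represented by their midpoints. Assumptions 1–4 hold with $\delta(h)=8^{-h}/2$ and $\nu=1/2$. At most two disjoint balls of radius $\varepsilon/2$ have centers in $[0,\varepsilon]$, so $d=0$ and we may take $C=3$. Every node of depth $h$ has value at most $-\delta(h)$, hence

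$$r_n\ge\delta(\mathrm{depth}(\mathcal T_n)).$$

Both runs below reach $t=n$. Indeed, if the shallowest leaf has depth $j+1$, then all $8^j$ nodes of depth $j$ have been expanded. So $t>8^j$, which in both examples implies $h_{\max}(t)\ge j+1$.

**Example 1:** Let $h_{\max}(t)=t^{1/3}$ and $n=q^3$ for an integer $q\ge4$. Then $H=q$ and $h(n)=\lceil q^2/3\rceil-1\ge q+1$, so (3) would give $r_n\le\delta(q+1)$. But every expansion occurs at a time $t<q^3$, hence at a depth less than $q$. Therefore $r_n\ge\delta(q)=8\,\delta(q+1)$.

**Example 2:** For large $n$, let $h_{\max}(t)=1+\log_8t$ for $t<n$, and $h_{\max}(n)=\sqrt n$. Then $h(n)=\lceil\sqrt n/3\rceil-1$, so (3) would give $r_n\le4\cdot2^{-\sqrt n}$. But $\mathcal T_n$ has depth at most $2+\log_8n$, so $r_n\ge1/(128n)$. Thus no constant factor repairs (3) for arbitrary depth functions.

## 5 Conclusions

The loss bound for SOO follows from counting good nodes. DOO finds one per expansion, and SOO finds one per sweep as long as the depth limit does not block it. This count gives Munos's bound with its original constants for a fixed limit and in both cases that he studied. For every other non-decreasing depth function, it gives the bound with an explicit delay subtracted from the budget. We have not examined whether the same count shortens the analyses of the noisy and Bayesian variants of SOO.
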